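# SAGA Is Strictly Faster under Random Reshuffling: The Sharp Rate in Mean Square and in Higher Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ying, Yuan and Sayed proved that SAGA with random reshuffling minimizes an average of $N$ smooth convex losses with condition number $\kappa$ in $O(N\kappa^2\ln(1/\epsilon))$ iterations. They also observed, without proof, that it outperforms SAGA with uniform sampling. Under the same assumptions, this paper shows that $(N/2+O(\kappa))\ln(1/\epsilon)$ iterations of standard SAGA suffice in mean square. When $N\gg\kappa$, the coefficient $1/2$ is exact on every problem, whereas any method that samples with replacement needs, asymptotically and in the worst case, $(N-1)\ln(1/\epsilon)$ iterations. The advantage grows with the order of the moment. For large $N$, the $p$-th moment of the error contracts by about $e^{-p}$ per epoch, against at best about $e^{-1}$ with replacement. Consequently, a failure probability $\zeta$ costs $O(\kappa\ln(1/\zeta))$ extra iterations under reshuffling and $\Omega(N\ln(1/\zeta))$ with replacement.

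## I. Introduction and Motivation

Variance-reduced methods such as SAG [2], SVRG [3] and SAGA [4] minimize a strongly convex average of $N$ smooth convex losses with $O((N+\kappa)\ln(1/\epsilon))$ gradient evaluations when the samples are drawn with replacement. Implementations often use random reshuffling (RR) instead, in which every epoch visits the data in a fresh, uniformly random order.

Ying, Yuan and Sayed [1, Theorem 1] proved that SAGA converges linearly under RR, with complexity $O(N\kappa^2\ln(1/\epsilon))$. Later work reduced the factor $N\kappa^2$ for related methods. Huang et al. [5] obtained $N\kappa$ for a damped Finito method. Malinovsky et al. [6] obtained $N\kappa^{3/2}$ for SVRG, $N\kappa$ when $N\gtrsim\kappa$, and a further gain when every loss is strongly convex; see also the survey [7]. None of these bounds explains the experiments in [1], where reshuffled SAGA is *faster* than uniformly sampled SAGA. Advantages of this type are known for plain stochastic gradient descent [8] and for coordinate descent on special quadratics [9], [10]. High-probability bounds are known for SAGA with replacement [11] and for RR without variance reduction [12].

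This paper proves that the observed speed-up is real and determines its size. It makes three contributions.

1. For all $N$ and $\kappa$, reshuffled SAGA has mean-square complexity $(N/2+O(\kappa))\ln(1/\epsilon)$, with a step-size that does not involve the strong convexity constant (Theorem 1).
2. For large $N/\kappa$, the same contraction holds in $L^p$, for $p$ up to the order of $N/\kappa$ (Theorem 2).
3. The leading term is exact on every problem (Theorem 3), and no method that samples with replacement can match it (Theorem 4).

Several tools are borrowed. Controlling the bias of RR by exchanging two positions of the permutation is due to Nagaraj et al. [13] and Sherman et al. [14], and Liu [8] did so without bounded gradients. The underlying stability argument goes back to [15]; a version for SAGA with replacement appears in [16]. Moment bounds from exchangeable pairs are in the spirit of Chatterjee [17], and deducing geometric decay from summability is Datko's argument [18]. We combine these tools with a moving-average identity for SAGA, which determines the rate, and with a bias estimate that remains valid when the law of the permutation is reweighted.

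We consider, for $N\ge2$, the problem
$$
w^\star=\arg\min_{w\in\mathbb R^M}J(w),\qquad J(w)=\frac1N\sum_{n=1}^NQ(w;x_n),
$$
under the hypothesis of [1].

**Assumption 1 (Loss function).** Each $Q(\cdot;x_n)$ is convex and has a $\delta$-Lipschitz gradient. The risk $J$ is $\nu$-strongly convex.

For a step-size $\mu>0$ we write
$$
\kappa=\delta/\nu,\qquad \eta=\mu\delta,\qquad c=\mu\nu N .
$$
We always take $\eta\le1$, so that $c\le\eta N\le N$. The letter $C$ denotes an absolute constant whose value may change from line to line.

## II. SAGA with Random Reshuffling

---

**Initialization:** any $w_0^0$ and any table $\psi_n=\psi_n^0\in\mathbb R^M$, $n=1,\dots,N$.

**For** $t=0,1,\dots$, draw a uniformly random order $\sigma=(n_0,\dots,n_{N-1})$, and **for** $i=0,\dots,N-1$ compute
$$
w_{i+1}^t=w_i^t-\mu\Big[\nabla Q(w_i^t;x_{n_i})-\psi_{n_i}+\frac1N\sum_{n=1}^N\psi_n\Big],
$$
$$
\psi_{n_i}\leftarrow\nabla Q(w_i^t;x_{n_i})\ \ \text{(Option I)}\qquad\text{or}\qquad\psi_{n_i}\leftarrow\nabla Q(w_{i+1}^t;x_{n_i})\ \ \text{(Option II)}.
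$$
Then set $w_0^{t+1}=w_N^t$.

---

Option I is standard SAGA [4], with one gradient per iteration. Option II is the recursion as listed in [1]. To treat both at once, put
$$
\tau=0\ \ \text{(Option I)},\qquad \tau=\eta^2(1+\eta N)\ \ \text{(Option II)}.
$$

### A. Error Recursions

In the analysis we translate the coordinates so that $w^\star=0$. Define
$$
h_n(w)=\mu\big[Q(w;x_n)-Q(0;x_n)-\nabla Q(0;x_n)^{\mathsf T}w\big],\qquad h=\frac1N\sum_nh_n .
$$
Each $h_n$ is convex and nonnegative, vanishes at $0$, and has an $\eta$-Lipschitz gradient. Standard inequalities [19] give
$$
\|\nabla h_n(w)\|^2\le2\eta h_n(w),\qquad w^{\mathsf T}\nabla h_n(w)\ge h_n(w),\qquad h(w)\ge\frac c{2N}\|w\|^2. \tag{1}
$$

Fix an epoch and condition on the earlier ones. Expectations in the lemmas are conditional in this sense, while those in the theorems are unconditional. Let $w_0$ be the starting iterate and let $b_n=\mu[\psi_n-\nabla Q(0;x_n)]$ be the starting table errors. Set
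$$
a=\sum_nb_n,\quad T=\frac1\eta\sum_n\|b_n\|^2,\quad L=\frac1{\eta^2}\max_n\|b_n\|^2,\quad V=\|w_0\|^2+T+\frac{\|a\|^2}{1+c}.
$$
An index $t$ identifies the epoch, and a superscript $+$ refers to the start of the next epoch. If $V=0$ the algorithm stays at the solution, so we assume $V>0$.

The *reference epoch* is the Option I epoch run from this state. Since every index is visited once, it reads
$$
u_i=\nabla h_{n_i}(w_i),\qquad w_{i+1}=w_i-u_i+b_{n_i}-\frac{g_i}N,\qquad g_{i+1}=g_i+u_i-b_{n_i}, \tag{2}
$$
with $g_0=a$. Writing $\beta_i=b_{n_i}-a/N$ and $d_i=g_i-a$, we also have
$$
w_{i+1}=w_i-u_i+\beta_i-d_i/N. \tag{3}
$$
Unless indicated otherwise, sums over $i$ run from $0$ to $N-1$, and maxima from $0$ to $N$. Define
$$
H=\sum_ih(w_i),\quad P=\sum_ih_{n_i}(w_i),\quad U=\frac1\eta\sum_i\|u_i\|^2,\quad S=\frac1N\sum_i\|w_i\|^2,\quad G=\frac1N\sum_i\|g_i\|^2 .
$$
By (1), $U\le2P$ and $S\le2H/c$.

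The sampled gradient cancels in the variable $y_i=w_i+g_i$:
$$
y_{i+1}=y_i-\frac{g_i}N=\Big(1-\frac1N\Big)y_i+\frac{w_i}N. \tag{4}
$$
Therefore, for every order,
$$
\big\|y_i-(1-1/N)^iy_0\big\|\le\sqrt S,\qquad G\le C(\|y_0\|^2+S). \tag{5}
$$
For large $c$ we will find that $S$ is negligible next to $\|y_0\|^2$. The vector $y$ then shrinks by $(1-1/N)^N\approx e^{-1}$ per epoch, whatever the losses are.

### B. Sensitivity to the Order of the Data

Let $\sigma^{jk}$ be the order $\sigma$ with positions $j$ and $k$ exchanged. A prime marks a quantity computed with $\sigma^{jk}$ in place of $\sigma$. Put $D_{jj}=0$ and, for $j\ne k$,
$$
D_{jk}=\sum_{i,l\in\{j,k\}}\big(\|\nabla h_{n_l}(w_i)\|+\|b_{n_l}\|\big).
$$
Let $R^2=\max\{L,\max_i\|w_i\|^2\}>0$. From $\|\nabla h_n(w)\|\le\eta\|w\|$ and (1),
$$
D_{jk}\le8\eta R,\qquad\frac1N\sum_{j,k}D_{jk}^2\le C\eta(T+P+H). \tag{6}
$$

**Lemma 1 (Effect of one exchange).** For every order and all $j\ne k$,
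$$
\max_i\big(\|w_i'-w_i\|+\|y_i'-y_i\|\big)\le e^2D_{jk},\qquad\sum_{i\ne j,k}\|u_i'-u_i\|^2\le6e^4\eta D_{jk}^2 .
$$

**Proof:** See Appendix A. ∎

Let $(\hat w_i,\hat y_i)$ be the actual trajectory of the algorithm in this epoch, and let
$$
\Delta=\max_i\big(\|\hat w_i-w_i\|+\|\hat y_i-y_i\|\big).
$$
Under Option I, $\Delta=0$ and $T^+=U$.

**Lemma 2 (Actual and reference epochs).** If $\tau$ is smaller than a suitable absolute constant, then for every order
$$
\Delta^2\le C\tau\Big(T+U+\frac G{1+c}\Big),\qquad T^+\le C\Big(U+\Delta^2+\eta T+\frac{\eta G}N\Big).
$$

**Proof:** See Appendix A. ∎

### C. Bias of the Gradient Estimator

The SAGA direction is biased under RR. To reach higher moments, we bound the bias under a whole family of laws for $\sigma$. Call a positive function $W(\sigma)$ *$\lambda$-admissible* if, for all $\sigma,j,k$,
$$
|W'-W|\le\frac{\lambda D_{jk}}{\eta R}\,W .
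$$
Write $\mathbb E_W[\,\cdot\,]=\mathbb E[W\,\cdot\,]/\mathbb EW$. Constant weights are admissible for every $\lambda$.

Call a sequence of vectors $z_i(\sigma)$ *stable* if $\|z_i'-z_i\|\le40D_{jk}$ for all $\sigma,i,j,k$. By Lemma 1, the sequence $w_i$ is stable.

**Lemma 3 (Bias under reweighting).** There is an absolute constant $\lambda_0\in(0,1]$ with the following property. If $\eta\le\lambda\le\lambda_0$, $W$ is $\lambda$-admissible and $z_i$ is stable, then
$$
\mathbb E_WU\le C(\mathbb E_WH+\lambda T), \tag{7}
$$
$$
\sum_i\big|\mathbb E_W[h(z_i)-h_{n_i}(z_i)]\big|\le C\lambda\,\mathbb E_W\Big[T+H+\sum_ih(z_i)\Big]. \tag{8}
$$
If, in addition, $z_i=w_i$ or $W$ is constant, then
$$
\sum_i\big|\mathbb E_W[z_i^{\mathsf T}\beta_i]\big|\le C\lambda\,\mathbb E_W[T+H]. \tag{9}
$$

**Proof:** See Appendix B. ∎

### D. Convergence Analysis

Two further lemmas are needed. The first concerns the increments
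$$
F_i=\tfrac12\|w_{i+1}\|^2-\tfrac12\|w_i\|^2+\tfrac1Nd_i^{\mathsf T}w_i+h(w_i).
$$

**Lemma 4 (Weighted energy inequality).** For $\lambda$ and $W$ as in Lemma 3, and any deterministic $\omega_i\in[0,2]$,
$$
\mathbb E_W\sum_i\omega_iF_i\le C\,\mathbb E_W\big[\lambda(T+H)+G/N\big].
$$

**Proof:** See Appendix C. ∎

**Lemma 5 (One epoch with large $c$).** After decreasing $\lambda_0$ if necessary, let $\max\{\eta,1/c\}\le\lambda\le\lambda_0$ and put
$$
X=\|w_0\|^2,\qquad Y=\|y_0\|^2/c,\qquad B=X+Y+\lambda T.
$$
Then, for every $\lambda$-admissible $W$ and every $0\le i\le N$,
$$
\mathbb E_W\big[H+U+\|w_i\|^2\big]\le CB,
$$
$$
\mathbb E_W\|w_N\|^2\le C(Y+\lambda X+\lambda T),\qquad \mathbb E_W\|y_N\|^2\le e^{-2}\|y_0\|^2+CB .
$$

**Proof:** See Appendix C. ∎

The theorems involve two absolute constants, a small $\eta_0>0$ and a large $C_\star$. The step-size condition and the contraction factor are
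$$
\eta\le\eta_0,\qquad\tau\le\eta_0\min\{c,1/c\}, \tag{10}
$$
$$
\alpha=\exp\Big(-\frac{2c}{c+C_\star}\Big).
$$
For Option I, condition (10) is simply $\mu\le\eta_0/\delta$. In the original variables, the initial energy is
$$
V_0=\|w_0^0-w^\star\|^2+\frac\mu\delta\sum_n\|\psi_n^0-\nabla Q(w^\star;x_n)\|^2+\frac{\mu^2}{1+c}\Big\|\sum_n\psi_n^0\Big\|^2 .
$$

**Theorem 1 (Mean-square rate).** Under Assumption 1 and (10), for all $t\ge0$ and $0\le i\le N$,
$$
\mathbb E\|w_i^t-w^\star\|^2\le C_\star\,\alpha^tV_0 .
$$
In particular, Option I with $\mu=\eta_0/\delta$ reaches mean-square error $\epsilon\le V_0$ within
$$
\Big(\frac N2+C\kappa\Big)\ln\frac{CV_0}\epsilon\quad\text{iterations.}
$$

**Proof:** See Appendices D and E. ∎

**Remark.** For Option II, condition (10) holds with
$$
\eta=\tfrac{\eta_0}2\min\{\kappa^{-1/2},\,N/\kappa,\,\kappa^{1/4}N^{-1/2}\}.
$$
Indeed, the first two entries give $\tau\le\eta_0c$. If $c\ge1$, the third gives $\tau c\le2\eta^4N^2/\kappa\le\eta_0$. For the exact recursion of [1], the factor $O(N\kappa^2)$ therefore improves to
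$$
\frac N2+C\big(\kappa^{3/4}N^{1/2}+\kappa^{3/2}+\kappa^2/N\big).
$$

## III. Higher-Order Moments and Confidence

For a random variable $Z\ge0$, write $[Z]_q=(\mathbb EZ^q)^{1/q}$. A bound that holds under every admissible weight can be converted into a moment bound.

**Lemma 6 (From weights to moments).** Let $q\ge1$ and $\eta\le\lambda\le\lambda_0$, and suppose that $q\eta/\lambda^2$ is smaller than a suitable absolute constant. Let $\Psi$ be one of $\|w_i\|^2$, $\|y_N\|^2$ and $U$. If $\mathbb E_W\Psi\le\Psi_0$ for every $\lambda$-admissible $W$, then
$$
[\Psi]_q\le\Psi_0+\lambda[R^2]_q .
$$

**Proof:** See Appendix F. ∎

**Theorem 2 (Rate in $L^p$).** Let Assumption 1 and (10) hold. Suppose that $c\ge C_\star$ and $2\ln(N+1)\le p\le\eta_0/\eta$. Then, for all $t\ge0$,
$$
\Big(\mathbb E\max_{0\le i\le N}\|w_i^t-w^\star\|^p\Big)^{2/p}\le C_\star\,\alpha^t\,\bar V_0,
$$
where $\bar V_0=V_0+\delta^{-2}\max_n\|\psi_n^0-\nabla Q(w^\star;x_n)\|^2$.

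**Proof:** See Appendix F. ∎

**Remark.** Take Option I with $\mu=\eta_0/(p\delta)$, where $2\ln(N+1)\le p\le\eta_0N/(C_\star\kappa)$. By Markov's inequality, the squared error is at most $\epsilon\le\bar V_0$ with probability at least $1-\zeta$ after
$$
\Big(\frac N2+Cp\kappa\Big)\Big(\ln\frac{C\bar V_0}\epsilon+\frac2p\ln\frac1\zeta\Big)
$$
iterations. When $N\ge C\kappa\ln(N+1)$, we may take the largest allowed $p$. This gives, for every $\zeta\in(0,1)$,
$$
O\Big(N\ln\frac{C\bar V_0}\epsilon+\kappa\ln\frac1\zeta\Big)\quad\text{iterations.} \tag{11}
$$

## IV. Sharpness and Comparison with Uniform Sampling

As $c\to\infty$, the factor $\alpha$ tends to $e^{-2}$. With the usual initialization of the table [4], this limit is the true rate on every problem.

**Theorem 3 (The factor $e^{-2}$ is exact).** Let Assumption 1 and (10) hold, let $c\ge C_\star$, and let $\psi_n^0=\nabla Q(w_0^0;x_n)$. Then, for all $t\ge0$,
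$$
\frac{\|\nabla J(w_0^0)\|^2}{C_\star\delta^2}\,e^{-2t(1+C_\star/c)}\le\frac1N\sum_{i=0}^N\mathbb E\|w_i^t-w^\star\|^2\le\frac{C_\star\|\nabla J(w_0^0)\|^2}{\nu^2}\,\alpha^t .
$$

**Proof:** See Appendix G. ∎

A *with-replacement method* may first evaluate all losses and gradients at its starting point $0$. In each iteration it then draws an independent uniform index and may examine the corresponding loss in any way. It has no other access to the losses. This class contains uniformly sampled SAGA and SAG, with any step-sizes and with a table of zeros or of initial gradients. The next bound follows from the familiar argument that one index may never be drawn.

**Theorem 4 (Limit of sampling with replacement).** For every $N\ge2$ and $\kappa\ge2$, there are two scalar quadratic problems satisfying Assumption 1 with the following property. For every with-replacement method and every $k$, the output $w_{(k)}$ after $k$ iterations satisfies, on at least one of the two problems,
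$$
\mathbb P\Big(|w_{(k)}-w^\star|\ge\frac1{2N}\Big)\ge\frac12e^{-k/(N-1)} .
$$
Hence $\mathbb E|w_{(k)}-w^\star|^p\ge\frac12(2N)^{-p}e^{-k/(N-1)}$ for all $p>0$.

**Proof:** See Appendix H. ∎

Table I collects the comparison. Reshuffled SAGA is strictly faster in mean square once $N/\kappa$ exceeds an absolute constant, and the ratio of the bounds tends to two. In the other two rows the ratio can be as large as a constant times $N/\kappa$.

**Table I.** Iterations needed, asymptotically, per factor $e$ of decrease. The last two rows assume the conditions in the remark after Theorem 2.

| Quantity being decreased | Reshuffled SAGA (Option I), at most | Any with-replacement method, worst case, at least |
|---|---|---|
| Mean-square error | $N/2+C\kappa$ | $N-1$ |
| $p$-th moment of the error | $N/p+C\kappa$ | $N-1$ |
| Failure probability at fixed $\epsilon<1/(4N^2)$ | $C\kappa$ | $N-1$ |

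## V. Discussion and Future Work

Identity (4) also holds for SAGA with replacement. In that case, however, a fraction of about $e^{-1}$ of the table survives $N$ iterations, so the *squared* table error shrinks by only $e^{-1}$. Reshuffling renews the whole table, a difference already noted in [1]. The slowest remaining mode is the vector $y$, whose *norm* shrinks by $e^{-1}$. This accounts for the factors two and $p$.

The results have some limitations. The absolute constants are not optimized, and a strict advantage is proved only for large $N/\kappa$. Theorem 4 concerns moments and tails rather than typical runs. It does not cover methods that recompute full gradients, which can have smaller per-epoch factors [20]. Natural next questions are whether the condition on $\tau$ is necessary for Option II, and whether similar sharp rates hold with proximal steps or for the AVRG method of [1].

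## Appendix A: Proof of Lemmas 1 and 2

We begin with a perturbation bound. Let $(\check w_i,\check y_i)$ start from $(w_0,y_0)$ and satisfy, with $\check u_i=\nabla h_{n_i}(\check w_i)$,
$$
\check w_{i+1}=\check w_i-\check u_i+b_{n_i}-\frac{\check y_i-\check w_i}N+r_i,\qquad\check y_{i+1}=\check y_i-\frac{\check y_i-\check w_i}N+\tilde r_i .
$$
Put $\Theta_i=\|\check w_i-w_i\|+\|\check y_i-y_i\|$ and $\Theta=\max_i\Theta_i$. Co-coercivity of $\nabla h_{n_i}$ [19] and $\eta\le1$ give
$$
\|(\check w_i-w_i)-(\check u_i-u_i)\|^2\le\|\check w_i-w_i\|^2-\|\check u_i-u_i\|^2/\eta. \tag{12}
$$
Thus $\Theta_{i+1}\le(1+2/N)\Theta_i+\|r_i\|+\|\tilde r_i\|$, and so
$$
\Theta\le e^2\sum_i(\|r_i\|+\|\tilde r_i\|). \tag{13}
$$
At a step with $r_i=0$, inequality (12) also yields
$$
\|\check w_{i+1}-w_{i+1}\|^2\le\|\check w_i-w_i\|^2-\|\check u_i-u_i\|^2/\eta+3\Theta^2/N .
$$
Suppose that $r_i=0$ outside a set $\mathcal I$ of at most two steps. The remaining steps form at most three intervals. Summing over them gives
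$$
\sum_{i\notin\mathcal I}\|\check u_i-u_i\|^2\le6\eta\Theta^2. \tag{14}
$$

*Proof of Lemma 1.* Regard the run with order $\sigma$ as a perturbation of the run with order $\sigma^{jk}$. The only nonzero errors are
$$
r_j=\nabla h_{n_k}(w_j)-\nabla h_{n_j}(w_j)+b_{n_j}-b_{n_k}
$$
and the symmetric term $r_k$. Since $\|r_j\|+\|r_k\|\le D_{jk}$, the claims follow from (13) and (14).

*Proof of Lemma 2.* Only Option II needs an argument. Its trajectory is a perturbation of the reference epoch with $r_i=0$ and $\tilde r_i=\nabla h_{n_i}(\hat w_{i+1})-\hat u_i$, where $\hat u_i=\nabla h_{n_i}(\hat w_i)$. By (14), $\sum_i\|\hat u_i\|^2\le C\eta(U+\Delta^2)$. Hence
$$
\sum_i\|\tilde r_i\|^2\le\eta^2\sum_i\|\hat w_{i+1}-\hat w_i\|^2\le C\eta^2\Big[\eta(T+U+\Delta^2)+\frac{G+\Delta^2}N\Big].
$$
By (13) and the Cauchy–Schwarz inequality,
$$
\Delta^2\le C\eta^3N(T+U)+C\eta^2G+C\tau\Delta^2 .
$$
Absorbing the last term and using $\eta^2\le\tau/(1+c)$ proves the first claim. The second follows from $T^+=\eta^{-1}\sum_i\|\hat u_i+\tilde r_i\|^2$ and the two sums just bounded.

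## Appendix B: Proof of Lemma 3

Let $\Phi_n(\sigma)$, $n=1,\dots,N$, be arbitrary functions of the order. The map $\sigma\mapsto\sigma^{ik}$ preserves the uniform law, so $\mathbb E\Phi_{n_k}(\sigma)=\mathbb E\Phi_{n_i}(\sigma^{ik})$. Here $n_i$ and $n_k$ always denote entries of $\sigma$. Averaging over $k$ gives
$$
\mathbb E\Big[\frac1N\sum_n\Phi_n(\sigma)-\Phi_{n_i}(\sigma)\Big]=\frac1N\sum_k\mathbb E\big[\Phi_{n_i}(\sigma^{ik})-\Phi_{n_i}(\sigma)\big]. \tag{15}
$$
By (6), an admissible weight satisfies $|W'-W|\le8\lambda W$ and $W'\le9W$.

Take $\Phi_n=Wh_n(z_i)$. Smoothness and (1) give $|h_n(z')-h_n(z)|\le\eta h_n(z)+\|z'-z\|^2$. Therefore
$$
|W'h_{n_i}(z_i')-Wh_{n_i}(z_i)|\le CW\big(\lambda h_{n_i}(z_i)+D_{ik}^2\big).
$$
Using (15) and (6), we obtain
$$
\sum_i\big|\mathbb E_W[h(z_i)-h_{n_i}(z_i)]\big|\le C\lambda\,\mathbb E_W\Big[\sum_ih_{n_i}(z_i)+T+P+H\Big]. \tag{16}
$$
For $z_i=w_i$ and small $\lambda_0$, this implies $\mathbb E_WP\le2\mathbb E_WH+C\lambda T$, which proves (7). For a general stable sequence, $\mathbb E_W\sum_ih_{n_i}(z_i)$ is at most $\mathbb E_W\sum_ih(z_i)$ plus the left side of (16). Absorbing the latter proves (8).

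Next take $\Phi_n=Wz_i^{\mathsf T}b_n$. For $k\ne i$ we have $\|b_{n_i}\|\le D_{ik}$. Since either $\|z_i\|\le R$ or $W'=W$,
$$
|(W'z_i'-Wz_i)^{\mathsf T}b_{n_i}|\le\big(|W'-W|\,\|z_i\|+W'\|z_i'-z_i\|\big)D_{ik}\le C\frac\lambda\eta WD_{ik}^2 .
$$
Now (15), (6) and the bound on $\mathbb E_WP$ give (9).

## Appendix C: Proof of Lemmas 4 and 5

*Proof of Lemma 4.* Expanding $\|w_{i+1}\|^2$ and using (1)–(3),
$$
F_i\le h(w_i)-h_{n_i}(w_i)+w_i^{\mathsf T}\beta_i+\tfrac32\big(\|u_i\|^2+\|b_{n_i}\|^2+\|g_i\|^2/N^2\big).
$$
Multiply by $\omega_i$, sum, and apply (7)–(9).

*Proof of Lemma 5.* By (1) and Young's inequality,
$$
\frac1Nd_i^{\mathsf T}w_i+\frac12h(w_i)\ge-\frac{\|d_i\|^2}{cN}.
$$
By (5), together with $a=y_0-w_0$, $S\le2H/c$ and $1/N\le1/c\le\lambda$,
$$
\frac1{cN}\sum_i\|d_i\|^2+\frac GN\le\frac Cc(G+\|a\|^2)\le C(Y+\lambda X+\lambda H).
$$
Lemma 4 therefore gives
$$
\mathbb E_W\sum_i\omega_i\big[\|w_{i+1}\|^2-\|w_i\|^2+h(w_i)\big]\le C\big[Y+\lambda(X+T+\mathbb E_WH)\big]. \tag{17}
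$$
We use three choices of weights.

- With $\omega_i\equiv1$ and $\lambda_0$ small, we get $\mathbb E_WH\le CB$. Hence $\mathbb E_WS\le CB/c$ and, by (7), $\mathbb E_WU\le CB$.
- With $\omega_i=\mathbf 1\{i<k\}$, we get $\mathbb E_W\|w_k\|^2\le CB$.
- With $\omega_i=(i+1)/N$, the differences in (17) sum to $\|w_N\|^2-S$. This gives the bound on $\mathbb E_W\|w_N\|^2$.

Finally, (5) implies $\|y_N\|^2\le(1+1/c)e^{-2}\|y_0\|^2+(1+c)S$, which gives the last claim.

## Appendix D: Proof of Theorem 1 for Large $c$

Here $q=1$. We keep the notation $[\cdot]_q$ so that the argument can be reused in Appendix F. Let $\max\{\eta,1/c\}\le\lambda\le\lambda_0$. Lemma 5 with $W\equiv1$ gives, conditionally on the past,
$$
\begin{aligned}
&[U]_q+[S]_q+[\|w_i\|^2]_q\le CB,\\
&[\|w_N\|^2]_q\le C(Y+\lambda X+\lambda T),\qquad[\|y_N\|^2]_q\le e^{-2}\|y_0\|^2+CB .
\end{aligned} \tag{18}
$$
By (5), $[G]_q\le CcB$. Since $\tau\le1/c$, Lemma 2 gives
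$$
[\Delta^2]_q\le\frac Cc(X+Y+T). \tag{19}
$$
We also have $X^+\le2\|w_N\|^2+2\Delta^2$ and $cY^+\le(1+1/c)\|y_N\|^2+(1+c)\Delta^2$. Together with the bound on $T^+$ in Lemma 2, these yield
$$
\begin{aligned}
{}[X^+]_q&\le C(Y+\lambda X+\lambda T),\\
[T^+]_q&\le C(X+Y+\lambda T),\\
[Y^+]_q&\le e^{-2}Y+\tfrac Cc(X+Y+T).
\end{aligned}
$$
So far no constant depends on $\lambda$. The quantity $K=X+\sqrt\lambda\,T$ satisfies $[K^+]_q\le CY+C\sqrt\lambda\,K$. Fix $\lambda$ as an absolute constant with $C\sqrt\lambda\le1/16$, and require $\eta_0\le\lambda$.

Let $\mathsf K_t$ and $\mathsf Y_t$ be the unconditional $L^q$ norms of $K_t$ and $Y_t$. By Minkowski's inequality, for an absolute constant $C_1\ge1$,
$$
\mathsf K_{t+1}\le\frac{\mathsf K_t}{16}+C_1\mathsf Y_t,\qquad\mathsf Y_{t+1}\le e^{-2}\mathsf Y_t+\frac Cc(\mathsf Y_t+\mathsf K_t). \tag{20}
$$
Since $1/8<e^{-2}$, the quantity $\mathsf M_t=\max\{\mathsf Y_t,\mathsf K_t/(16C_1)\}$ obeys
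$$
\mathsf M_{t+1}\le(e^{-2}+C/c)\,\mathsf M_t\le e^{-2+C_2/c}\,\mathsf M_t
$$
for an absolute constant $C_2$.

Put $c_0=\max\{1/\lambda,C_2\}$. If $c\ge c_0$ and $C_\star\ge C_2$, then
$$
\frac{C_2}c\le\min\Big\{1,\frac{C_\star}c\Big\}\le\frac{2C_\star}{c+C_\star},
$$
so $e^{-2+C_2/c}\le\alpha$. For $c\ge1$, the quantities $V$ and $X+Y+T$ agree up to absolute factors. Hence $[V_t]_q\le C\alpha^tV_0$. The bound for the inner iterates follows from $\|\hat w_i\|^2\le2\|w_i\|^2+2\Delta^2$, (18) and (19). This proves Theorem 1 when $c\ge c_0$.

## Appendix E: Proof of Theorem 1 for Bounded $c$

Let $c\le c_0$. We use Lemmas 3 and 4 with $W\equiv1$ and $\lambda=\eta$. Constants may now depend on the absolute constant $c_0$, and $\eta_0$ is chosen last. In particular, $\|a\|^2\le CV$.

Fix a horizon $\ell\ge1$ and write $\Sigma[Z]=\sum_{t<\ell}\mathbb EZ_t$. All such sums are finite, because there are finitely many orders. Put
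$$
A=\|a\|^2+\|g_N\|^2+G,\qquad\mathcal R=V_0+\eta\,\Sigma[T+H]+\Sigma[\Delta^2].
$$

**Step 1: a full-gradient companion sequence.** Start from $z_0=0$ in epoch $0$, and let each later epoch start from the preceding $z_N$. Within an epoch, set
$$
v_i=\nabla h(z_i),\qquad\xi_i=w_i-z_i,\qquad z_{i+1}=z_i-v_i+(\xi_i-d_i)/N .
$$
By (3),
$$
\xi_{i+1}=(1-1/N)\xi_i-u_i+v_i+\beta_i. \tag{21}
$$
The map $z\mapsto z-\nabla h(z)$ is nonexpansive, so Lemma 1 gives
$$
\|z_{i+1}'-z_{i+1}\|\le(1+1/N)\|z_i'-z_i\|+2e^2D_{jk}/N .
$$
Thus $\|z_i'-z_i\|\le2(e-1)e^2D_{jk}$, and both $z_i$ and $\xi_i$ are stable. Define
$$
\Xi=\|\xi_0\|^2+\|\xi_N\|^2+\frac1N\sum_i\|\xi_i\|^2,\qquad\Gamma=N\sum_i\|v_i\|^2 .
$$
By convexity, $\sum_ih(z_i)\le H+\sqrt{\Gamma\Xi}$. Convexity and (21) also give
$$
\begin{aligned}
\|\xi_{i+1}\|^2-\big(1-\tfrac1N\big)\|\xi_i\|^2\le{}&2\big(1-\tfrac1N\big)\big[h_{n_i}(z_i)-h(z_i)+h(w_i)-h_{n_i}(w_i)+\xi_i^{\mathsf T}\beta_i\big]\\
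&+3\big(\|u_i\|^2+\|v_i\|^2+\|\beta_i\|^2\big).
\end{aligned}
$$
Multiply by $1+(i+1)/(2N)$ and sum over $i$. Using Lemma 3, $\|v_i\|^2\le2\eta h(z_i)$ and $\sum_i\|\beta_i\|^2\le\eta T$, we get, conditionally on the past,
$$
\mathbb E\Big[\frac32\|\xi_N\|^2+\frac1{2N}\sum_i\|\xi_i\|^2\Big]\le\|\xi_0\|^2+C\eta\,\mathbb E[T+H+\Gamma+\Xi].
$$
Since $\|\xi_0^+\|^2\le\frac54\|\xi_N\|^2+5\Delta^2$, summing over the epochs gives
$$
\Sigma[\Xi]\le C\mathcal R+C\eta\,\Sigma[\Gamma+\Xi]. \tag{22}
$$

**Step 2: the table average.** Let $s_i=\sum_{j<i}v_j$ and $\rho_i=\xi_0-\xi_i-\frac1N\sum_{j<i}\xi_j$. By (2) and (21),
$$
d_i=s_i-\frac iNa+\rho_i,\qquad g_N=s_N+\rho_N .
$$
Here $\|s_i\|^2\le\Gamma$ and $\|\rho_N\|^2+\frac1N\sum_i\|\rho_i\|^2\le C\Xi$. Consequently,
$$
A\le C(\Gamma+\|a\|^2+\Xi). \tag{23}
$$
Smoothness of $h$ gives
$$
N[h(z_N)-h(z_0)]\le-\Gamma+\sum_iv_i^{\mathsf T}(\xi_i-d_i)+C\eta(\Gamma+\|a\|^2+\Xi).
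$$
We split the middle sum into three parts. Since $N\ge2$,
$$
-\sum_iv_i^{\mathsf T}s_i=-\frac12\|s_N\|^2+\frac\Gamma{2N}\le-\frac12\|s_N\|^2+\frac\Gamma4 .
$$
The other two parts satisfy
$$
\sum_i\frac iNv_i^{\mathsf T}a\le\sqrt{\Gamma/3}\,\|a\|\le\frac\Gamma4+\frac{\|a\|^2}3,\qquad\sum_iv_i^{\mathsf T}(\xi_i-\rho_i)\le\frac\Gamma4+C\Xi .
$$
Therefore
$$
N[h(z_N)-h(z_0)]+\frac\Gamma4+\frac12\|s_N\|^2\le\frac13\|a\|^2+C\Xi+C\eta(\Gamma+\|a\|^2).
$$
Moreover, $\|a^+-g_N\|\le\Delta$, so $\|a^+\|^2\le\frac54\|s_N\|^2+C(\Xi+\Delta^2)$.

Now sum over the epochs. The values of $h$ telescope to a nonnegative number, because the companion sequence starts at $0$. Since $\frac13\cdot\frac54<\frac12$, for small $\eta_0$ we obtain
$$
\Sigma[\Gamma+\|a\|^2]\le C\big(V_0+\Sigma[\Xi+\Delta^2]\big).
$$
Insert this in (22) and absorb the term $C\eta\Sigma[\Xi]$. With (23), the result is
$$
\Sigma[A]\le C\mathcal R. \tag{24}
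$$

**Step 3: a corrected iterate.** Put
$$
\varrho=\frac{N+1}{2N},\qquad\omega_i=\varrho+\frac{N-1-i}N\in\big[\tfrac12,\tfrac32\big],\qquad m=y_0-\varrho a,\qquad\bar m=y_N-\varrho g_N .
$$
By (4), $w_{i+1}-w_i+d_i/N=-(g_{i+1}-g_i+a/N)$. Summation by parts and $\sum_i\omega_i=N$ give
$$
\sum_i\omega_i\Big(w_{i+1}-w_i+\frac{d_i}N\Big)=-\varrho g_N+\varrho a-\frac1N\sum_ig_i=\bar m-m .
$$
Write $w_i=m+\chi_i$. Then $\|\chi_i\|\le\sqrt G+\|g_i\|+\|a\|$, and
$$
\|\chi_0\|^2+\frac1N\sum_i\|\chi_i\|^2+\|\bar m-m\|^2\le CA. \tag{25}
$$
The weights decrease, so $\sum_i\omega_i(\|\chi_{i+1}\|^2-\|\chi_i\|^2)\ge-\frac32\|\chi_0\|^2$. It follows that
$$
\sum_i\omega_iF_i\ge m^{\mathsf T}(\bar m-m)+\frac H2-CA\ge\frac12\big(\|\bar m\|^2-\|m\|^2+H\big)-CA .
$$
By Lemma 4, conditionally on the past,
$$
\mathbb E[\|\bar m\|^2+H]\le\|m\|^2+C\,\mathbb E[\eta(T+H)+A].
$$
From (25) and $S\le2H/c$ we get
$$
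\|m\|^2+\|\bar m\|^2\le C(H/c+A). \tag{26}
$$
Since $\|m^+-\bar m\|\le2\Delta$, Young's inequality gives
$$
\|m^+\|^2\le\|\bar m\|^2+H/2+CA+C\Delta^2/c .
$$
Summing over the epochs and using (24),
$$
\mathbb E\|m^\ell\|^2+\tfrac12\Sigma[H]\le C\mathcal R+\frac Cc\Sigma[\Delta^2]. \tag{27}
$$

**Step 4: geometric decay.** Let $\mathcal S=\Sigma[T+H+A]$. Lemma 2 and (7) give
$$
\mathbb ET_{t+1}\le C\,\mathbb E[H_t+A_t+\Delta_t^2+\eta T_t],\qquad\Sigma[\Delta^2]\le C\tau\mathcal S .
$$
Combining these with (24) and (27),
$$
\mathcal S+\mathbb E[\|m^\ell\|^2+T_\ell]\le CV_0+C(\eta+\tau/c)\,\mathcal S .
$$
By (10), the last term can be absorbed when $\eta_0$ is small. The left side is then at most $CV_0$.

We have $w_0=m-(1-\varrho)a$ and $\|a^+\|^2\le2A+2\Delta^2$. Together with (26), these give, for every $\ell$ and every initial state,
$$
\mathbb EV_\ell\le CV_0,\qquad\sum_{t<\ell}\mathbb EV_t\le CV_0/c .
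$$
Restarting the first bound at epoch $t\le\ell$ gives $\mathbb EV_\ell\le C\,\mathbb EV_t$. The second bound then gives $\ell\,\mathbb EV_\ell\le CV_0/c$. Thus there is an $\ell\le C_3/c$, with $C_3$ absolute, such that $\mathbb EV_\ell\le V_0/e$ for every initial state. Iterating,
$$
\mathbb EV_t\le Ce^{-ct/C_3}V_0\le C\alpha^tV_0\qquad\text{whenever }C_\star\ge2C_3 .
$$

It remains to treat the inner iterates. Lemma 4 with $\omega_i=\mathbf 1\{i<k\}$ gives
$$
\mathbb E\|w_k\|^2\le\|w_0\|^2+C\,\mathbb E[S+A+T+H].
$$
By (25), $S\le2\|m\|^2+CA$. The bounds above with $\ell=1$ therefore show that $\mathbb E[\|w_k\|^2+\Delta^2]\le CV$, conditionally on the past. This proves the error bound of Theorem 1.

The iteration count follows from $N/\ln(1/\alpha)=N/2+C_\star/(2\mu\nu)$.

## Appendix F: Proof of Lemma 6 and Theorem 2

*Proof of Lemma 6.* Write $D=D_{jk}$. We claim that each allowed $\Psi$, and also $\Psi=R^2$, satisfies
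$$
|\Psi'-\Psi|\le CD(\sqrt\Psi+R). \tag{28}
$$
For $\|w_i\|^2$, $\|y_N\|^2$ and $R^2$, Lemma 1 shows that the square root changes by at most $e^2D$. Since $D\le8R$, (28) follows.

For $U$, let $\tilde U=\eta^{-1}\sum_{i\ne j,k}\|u_i\|^2$. By Lemma 1, $\sqrt{\tilde U}$ changes by at most $CD$. The vectors $u_j,u_k,u_j',u_k'$ have norm at most $CD$. Hence $|U'-U|\le CD\sqrt U+CD^2/\eta$, and $D/\eta\le8R$ gives (28).

Let $Z=\Psi+\lambda R^2>0$. Since $R(\sqrt\Psi+R)\le2Z/\lambda$, (28) implies
$$
|Z'/Z-1|\le\theta,\qquad\text{where}\quad\theta=\frac{CD}{\lambda R}\le\frac{8C\eta}\lambda .
$$
If $q\eta/\lambda^2$ is small enough, then $q\theta\le1$, and the weight $W=Z^{q-1}$ satisfies
$$
|W'/W-1|\le2q\theta\le\frac{\lambda D}{\eta R}.
$$
So $W$ is $\lambda$-admissible. By the hypothesis and Hölder's inequality,
$$
\mathbb EZ^q=\mathbb E[W\Psi]+\lambda\,\mathbb E[WR^2]\le[Z]_q^{q-1}\big(\Psi_0+\lambda[R^2]_q\big).
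$$
Dividing by $[Z]_q^{q-1}$ and using $\Psi\le Z$ proves the lemma.

*Proof of Theorem 2.* Let $q=p/2\ge\ln(N+1)$, and let $\lambda$ satisfy the hypotheses of Lemmas 5 and 6. Since $(N+1)^{1/q}\le e$, these lemmas give
$$
\big[\max_i\|w_i\|^2\big]_q\le e\max_i\big[\|w_i\|^2\big]_q\le CB+e\lambda\Big(L+\big[\max_i\|w_i\|^2\big]_q\Big).
$$
For $\lambda\le1/(2e)$ we conclude that
$$
\big[\max_i\|w_i\|^2\big]_q\le C(B+\lambda L),\qquad[R^2]_q\le C(B+L). \tag{29}
$$
Apply Lemmas 5 and 6 to $U$, $\|w_N\|^2$ and $\|y_N\|^2$, and note that $S\le\max_i\|w_i\|^2$. This shows that (18) holds for the present $q$, with $T$ replaced everywhere by $T+L$, including inside $B$.

Every new table error is a gradient of some $h_n$ at an actual iterate. Hence $L^+\le2\max_i\|w_i\|^2+2\Delta^2$. By (29), $[L^+]_q$ obeys the same bound as $[T^+]_q$.

The argument of Appendix D therefore applies with $T+L$ in place of $T$. It fixes an absolute constant $\lambda$ and gives
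$$
[V_t+L_t]_q\le C\alpha^t\bar V_0 .
$$
The hypotheses of Lemmas 5 and 6 hold for this $\lambda$, because $q\eta\le\eta_0$ and $c\ge C_\star$, with $\eta_0$ small and $C_\star$ large. Finally, (29) and (19) transfer the bound to $\max_i\|w_i^t\|^2$.

## Appendix G: Proof of Theorem 3

We use the notation of Appendix D with $q=1$. Let $\mathcal E_t$ denote the averaged error in the statement.

In epoch $0$ we have $a=\mu N\nabla J(w_0)$, so $a^{\mathsf T}w_0\ge c\|w_0\|^2$. Consequently,
$$
\|w_0\|\le\frac{\|a\|}c,\qquad\|a\|\le\|y_0\|\le2\|a\|,\qquad T\le2Nh(w_0)\le2a^{\mathsf T}w_0\le\frac{2\|a\|^2}c .
$$
Thus $\mathsf K_0\le3\mathsf Y_0$ and $V_0\le C\|a^0\|^2/c$.

*Upper bound.* By Lemma 5, (19) and $c\le N$,
$$
\mathcal E_t\le C\,\mathbb E\big[S+\|w_N\|^2/N+\Delta^2\big]\le\frac Cc\,\mathbb EV_t\le C\alpha^t\frac{\|a^0\|^2}{c^2},
$$
where the bracket refers to epoch $t$. Since $\|a^0\|/c=\|\nabla J(w_0^0)\|/\nu$, this is the claimed bound.

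*Lower bound.* By (5),
$$
\|y_0^+-(1-1/N)^Ny_0\|\le\sqrt S+\Delta .
$$
Use $\|x+\tilde x\|^2\ge(1-1/c)\|x\|^2-c\|\tilde x\|^2$, together with $(1-1/N)^{2N}\ge e^{-2}-C/N$ and $\mathbb E[S+\Delta^2]\le CV/c$. This gives
$$
\mathsf Y_{t+1}\ge e^{-2}\mathsf Y_t-\frac Cc(\mathsf Y_t+\mathsf K_t). \tag{30}
$$
We show by induction that $\mathsf K_t\le16C_1\mathsf Y_t$. The claim holds at $t=0$. If it holds at $t$ and $C_\star$ is large, then (30) and (20) give
$$
\mathsf Y_{t+1}\ge(e^{-2}-C/c)\,\mathsf Y_t\ge\mathsf Y_t/8,\qquad\mathsf K_{t+1}\le2C_1\mathsf Y_t\le16C_1\mathsf Y_{t+1}.
$$
This closes the induction. For $c\ge64C_1$ it follows that
$$
\mathbb E\|a^{t+1}\|^2\ge\frac c2\mathsf Y_{t+1}-\mathsf K_{t+1}\ge\frac c4\mathsf Y_{t+1}\ge\frac14(e^{-2}-C/c)^{t+1}\|a^0\|^2 .
$$
On the other hand, $a^{t+1}$ is a sum of $N$ gradients $\nabla h_n$, evaluated at $N$ successive iterates of epoch $t$. Hence $\mathbb E\|a^{t+1}\|^2\le\eta^2N^2\mathcal E_t$. Since $\|a^0\|/(\eta N)=\|\nabla J(w_0^0)\|/\delta$, the lower bound follows for large $C_\star$.

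## Appendix H: Proof of Theorem 4

Let $Q(w;x_n)=\frac12(w-1)^2$ for $n\ge2$, and let $Q(w;x_1)=\frac\gamma2w^2$ with $\gamma\in\{0,1\}$. Both problems satisfy Assumption 1 with $\nu=1/2$ and $\delta=\kappa/2$. Their minimizers are $1$ and $1-1/N$.

The two problems have the same loss values and gradients at $0$. Run the method on both with the same randomness. With probability $(1-1/N)^k\ge e^{-k/(N-1)}$, index $1$ is not drawn in the first $k$ iterations. On this event the two outputs coincide, so the common output is at distance at least $1/(2N)$ from one of the two minimizers. The two failure probabilities therefore sum to at least $e^{-k/(N-1)}$, which proves the theorem.
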